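\documentclass[11pt]{article}
\usepackage[tbtags]{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage[margin=1in]{geometry}

\numberwithin{equation}{section}

\newtheorem{mythm}{Theorem}[section]
\newtheorem{mypro}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{myrem}{Remark}[section]
\newtheorem{myexa}{Example}[section]
\newcommand{\E}{\mathbb{E}}

\title{\bf A Short Proof of the $\epsilon$-Nash Theorem for a Class of Indefinite Linear-Quadratic Mean Field Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\noindent{\bf Abstract:}\quad This paper revisits the scalar, cost-coupled linear-quadratic mean field game of Cong and Shi, in which the diffusion depends on the state and the control, and the control weight may be negative. We give a short proof that their decentralized strategies form an $\epsilon$-Nash equilibrium for a large number $N$ of agents. We assume bounded coefficients, solvability of the two Riccati equations that define the strategies, and uniform positivity of the effective control weight $\alpha=R+PD^2$. The sign condition is missing from the original statement, and it is necessary whenever $\alpha^{-1}$ is bounded. The proof consists of one completion of squares, one orthogonality relation and the basic estimate for linear stochastic differential equations. It needs no law of large numbers, no adjoint process and no a priori bound on the deviating control. It also improves $\epsilon=O(1/\sqrt N)$ to $\epsilon=O(1/N^2)$ for the same class of decentralized deviations. An explicit example shows that this order is sharp.

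\vspace{2mm}

\noindent{\bf Keywords:}\quad mean field games, indefinite control weight, $\epsilon$-Nash equilibrium, completion of squares

\section{Introduction}

{\it Mean field games} (MFGs), introduced by Lasry and Lions \cite{LL} and by Huang et al. \cite{HMC}, produce strategies for large populations that use only each agent's own information. Such strategies are justified by proving that they form an $\epsilon$-Nash equilibrium of the $N$-agent game. For {\it linear-quadratic} (LQ) models this was done by Huang et al. \cite{HCM} and Bensoussan et al. \cite{BSYY}. Wang et al. \cite{WNZ} and Xu and Zhang \cite{XZ} allowed the state and the control to enter the diffusion. Chen et al. \cite{CNW} treated indefinite weights under partial observation. Cong and Shi \cite{CS} used the direct approach (see \cite{HZ}) to derive decentralized strategies for a scalar model with an indefinite control weight. Their main result, \cite[Theorem 4.1]{CS}, states that these strategies form an $\epsilon$-Nash equilibrium with $\epsilon=O(1/\sqrt N)$.

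Three methods of proving such a result are relevant here. The usual one estimates the distance from the state average to its limit. It then compares the $N$-agent cost with a limiting cost twice, once at the proposed strategy and once at a deviation. The second comparison needs an a priori bound on profitable deviations; see \cite{BSYY}, \cite{WNZ} and, for a recent instance, \cite{FMP}. The variational method of \cite{CS} also starts from an estimate of the state average. It expands the cost around the proposed strategy and treats the cross term with an adjoint process. Finally, Huang and Yang \cite{HY} solve the high-dimensional best response problem and analyze rescaled Riccati equations. They obtain $\epsilon=O(1/N)$ against fully informed deviations, in a related model with indefinite weights, coupled dynamics and common noise.

In this paper, we prove the theorem of \cite{CS} without estimating the state average at all. The fluctuation of the other agents is centered and independent of the deviating agent, so it only adds a constant to that agent's cost. After completing the square, we are left with
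\[
\text{change of cost}=\frac12\,\E\int_0^T\alpha v^2dt+O\Big(\frac{\|v\|+\|v\|^2}{N}\Big),
\]
where $v$ is the departure from the prescribed feedback law and $\alpha=R+PD^2$ is the effective control weight. This holds for decentralized deviations of every size, and the theorem follows by minimizing a quadratic polynomial in $\|v\|$.

The statement in \cite{CS} needs one correction. Its hypotheses impose no sign on $\alpha$, and without one it is false (Example \ref{ex2}). The proof there discards a quadratic term, and so tacitly uses the convexity condition \cite[(3.3)]{CS}. We make the sign condition explicit. We also spell out the regularity left implicit there: the coefficients are bounded, the Riccati equations defining the strategies have solutions, and $\alpha^{-1}$ is bounded.

Under these regularity assumptions, our contributions are the following.

$\bullet$ If $\alpha>0$, the strategies of \cite{CS} form an $\epsilon$-Nash equilibrium for all large $N$, with $\epsilon=O(1/N^2)$ against the decentralized deviations considered there (Theorem \ref{main}). The order is sharp (Example \ref{ex1}). No sign is required of the state weights.

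$\bullet$ Otherwise, for all large $N$, the convexity condition fails and there is no $\epsilon$-Nash equilibrium for any finite $\epsilon$ (Proposition \ref{necessity}). Thus Theorem \ref{main} covers every case in which the conclusion of \cite[Theorem 4.1]{CS} is true.

The individual tools are known. Completion of squares is classical in indefinite LQ control (\cite{CLZ}, \cite{YZ}), and the variable $v$ is used in the study of uniform convexity by Sun et al. \cite{SLY}. Our use of independence is closest to that of Wang et al. \cite[Lemma 3.1]{WZFL}. They combine it with forward-backward equations to construct different, $N$-dependent strategies, which form an exact decentralized equilibrium when $R>0$. Our last step is the standard quadratic growth argument of perturbation analysis (see \cite{BS}). What we add is the observation that these tools together replace all the approximation lemmas.

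Section 2 states the problem. Section 3 recalls the strategies and completes the square. Section 4 proves the main theorem and its converse. Section 5 gives examples in closed form, and Section 6 concludes.

Throughout, $T>0$ is fixed. For a real-valued process $y$ we write
\[
\|y\|^2:=\E\int_0^T y(t)^2dt,\qquad \|y\|_T^2:=\|y\|^2+\E\big[y(T)^2\big].
\]
The letter $c$ denotes constants that may change from line to line. They do not depend on $N$, on the agent or on the control. Time arguments are often omitted.

\section{Problem formulation}

For $1\le i\le N$, the state of agent $i$ solves the scalar {\it stochastic differential equation} (SDE)
\begin{equation}\label{state}
dx_i=[Ax_i+Bu_i+f]dt+[Cx_i+Du_i+g]dW_i,\qquad x_i(0)=\xi_i.
\end{equation}
Let $x^{(N)}:=\frac1N\sum_{j=1}^Nx_j$, and let $u_{-i}$ denote the controls of the other agents. The cost of agent $i$ is
\begin{equation}\label{cost}
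J_i^N(u_i,u_{-i})=\frac12\E\bigg\{\int_0^T\Big[Q\big(x_i-\Gamma x^{(N)}-\eta\big)^2+Ru_i^2\Big]dt
+H\big(x_i(T)-\Gamma_0x^{(N)}(T)-\eta_0\big)^2\bigg\}.
\end{equation}
All coefficients are deterministic, and $H,\Gamma_0,\eta_0$ are constants. Neither the coefficients nor the law of $\xi_i$ depend on $N$. We assume:

\vspace{1mm}
\noindent{\bf (A1)} The $\xi_i$ are independent, identically distributed and square integrable, with mean $\bar\xi$.

\noindent{\bf (A2)} The $W_i$ are independent Brownian motions, independent of the initial states.

\noindent{\bf (H1)} $A,B,C,D,Q,R,\Gamma$ are bounded and measurable, and $f,g,\eta\in L^2(0,T)$.
\vspace{1mm}

Let $\mathcal F^i$ be the augmented filtration generated by $(\xi_i,W_i)$, and let $\mathcal F$ be the one generated by all these pairs. The decentralized control set $\mathcal U_d^i$ consists of the $\mathcal F^i$-progressively measurable $u$ with $\|u\|<\infty$. The centralized set $\mathcal U_c^i$ is defined in the same way with $\mathcal F$. The problem, named as in \cite{CS}, is the following.

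\vspace{1mm}
\noindent{\bf (P')}: Find an $\epsilon$-Nash equilibrium, that is, controls $u_i^*\in\mathcal U_d^i$ such that
\[
J_i^N(u_i^*,u_{-i}^*)\le\inf_{u\in\mathcal U_d^i}J_i^N(u,u_{-i}^*)+\epsilon,\qquad 1\le i\le N.
\]

To treat the running and terminal costs together, we redefine $\Gamma(T):=\Gamma_0$ and $\eta(T):=\eta_0$, which changes no integral, and set
\[
\langle y,z\rangle:=\E\bigg[\int_0^TQyz\,dt+Hy(T)z(T)\bigg].
\]
This symmetric bilinear form need not be positive. It satisfies $|\langle y,z\rangle|\le c\|y\|_T\|z\|_T$, and
\begin{equation}\label{cost2}
2J_i^N(u_i,u_{-i})=\big\langle x_i-\Gamma x^{(N)}-\eta,\;x_i-\Gamma x^{(N)}-\eta\big\rangle+\E\int_0^TRu_i^2dt.
\end{equation}

Apart from It\^o calculus, we use only the following textbook fact (see \cite[Chapter 1]{YZ}). Let $a_1,a_2$ be bounded measurable functions, let $b_1,b_2\in\mathcal U_c^i$, and let $X(0)$ be $\mathcal F_0$-measurable and square integrable. Then $dX=(a_1X+b_1)dt+(a_2X+b_2)dW_i$ has a unique solution, which is $\mathcal F^i$-adapted if the data are, and
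\begin{equation}\label{sde}
\E\sup_{0\le t\le T}X(t)^2\le c\big(\E[X(0)^2]+\|b_1\|^2+\|b_2\|^2\big).
\end{equation}
Here $c$ depends only on $T$ and the bounds on $a_1,a_2$.

\section{Design of decentralized strategies}

We first recall the definition of the strategies from \cite[(3.18)--(3.25)]{CS}. Put
\[
\alpha:=R+PD^2,\qquad\beta:=BP+PCD,\qquad\gamma:=BK,\qquad\delta:=B\phi+PgD,
\]
where
\begin{align}
&\dot P+2AP+C^2P-\alpha^{-1}\beta^2+Q=0,&&P(T)=H,\label{P}\\
&\dot K+2AK-KB\alpha^{-1}(\beta+\gamma)-\beta\alpha^{-1}\gamma-Q\Gamma=0,&&K(T)=-H\Gamma_0,\label{K}\\
&\dot\phi+A\phi+(P+K)f+CPg-(KB+\beta)\alpha^{-1}\delta-Q\eta=0,&&\phi(T)=-H\eta_0.\label{phi}
\end{align}
The next assumption ensures that the strategies are well defined.

\vspace{1mm}
\noindent{\bf (H2)} Equations (\ref{P}) and (\ref{K}) have absolutely continuous solutions on $[0,T]$, and $|\alpha|\ge a$ for some constant $a>0$.
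\vspace{1mm}

When $R$ and $D$ are continuous, the last requirement says only that $\alpha$ does not vanish. Under (H1) and (H2), the linear equation (\ref{phi}) has a unique solution, and so does
\begin{equation}\label{xbar}
\dot{\bar x}=\big(A-B\alpha^{-1}(\beta+\gamma)\big)\bar x-B\alpha^{-1}\delta+f,\qquad\bar x(0)=\bar\xi.
\end{equation}
Define the deterministic functions
\[
m:=\Gamma\bar x+\eta,\qquad s:=K\bar x+\phi,\qquad\sigma:=\gamma\bar x+\delta=Bs+PgD.
\]
The decentralized strategy of agent $i$ is the feedback
\begin{equation}\label{uhat}
\hat u_i:=-\alpha^{-1}(\beta\hat x_i+\sigma),
\end{equation}
where $\hat x_i$ is the resulting solution of (\ref{state}). By (\ref{sde}), $\hat u_i\in\mathcal U_d^i$ and $\|\hat x_i\|_T\le c$. Both $\E[\hat x_i]$ and $\bar x$ solve $\dot h=Ah-B\alpha^{-1}(\beta h+\sigma)+f$ with $h(0)=\bar\xi$. Hence
\begin{equation}\label{mean}
\E[\hat x_i(t)]=\bar x(t),\qquad 0\le t\le T.
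\end{equation}

\begin{mypro}\label{square}
Assume (A1), (A2), (H1) and (H2). For $u\in\mathcal U_c^i$, let $x$ be the corresponding solution of (\ref{state}), and put
\begin{equation}\label{v}
v:=u+\alpha^{-1}(\beta x+\sigma).
\end{equation}
Then, with a constant $\kappa$ that does not depend on $u$,
\begin{equation}\label{cs}
\langle x-m,x-m\rangle+\E\int_0^TRu^2dt=\kappa+\E\int_0^T\alpha v^2dt.
\end{equation}
\end{mypro}

\begin{proof}
Multiply (\ref{K}) by $\bar x$, add (\ref{phi}) and use (\ref{xbar}). This gives
\begin{equation}\label{s}
\dot s+As+Pf+CPg-Qm=\alpha^{-1}\beta\sigma,\qquad s(T)=-Hm(T).
\end{equation}
Let $V:=Px^2+2sx$, so that $V(T)=H(x(T)-m(T))^2-Hm(T)^2$. By It\^o's formula, the drift of $V$ plus $Q(x-m)^2+Ru^2$ equals
\[
\begin{aligned}
&\alpha u^2+2(\beta x+\sigma)u+\big(\dot P+2AP+C^2P+Q\big)x^2\\
&\qquad+2\big(\dot s+As+Pf+CPg-Qm\big)x+2sf+Pg^2+Qm^2.
\end{aligned}
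\]
By (\ref{P}) and (\ref{s}), this is $\alpha v^2+r$, where $r:=2sf+Pg^2+Qm^2-\alpha^{-1}\sigma^2$ is deterministic and integrable. The stochastic integral $\int2(Px+s)(Cx+Du+g)dW_i$ is a martingale, because the square root of its quadratic variation is integrable by (\ref{sde}) and the Cauchy--Schwarz inequality. Integrating and taking expectations gives (\ref{cs}) with $\kappa=\E[V(0)]+Hm(T)^2+\int_0^Tr\,dt$.
\end{proof}

\begin{myrem}
The solvability of (\ref{K}) has to be assumed, although \cite{CS} infers it from the boundedness of the coefficients. Take $A=C=D=Q=0$, $B=R=H=1$ and $\Gamma_0=3$. Then $P=(T-t+1)^{-1}$ and $P+K=(T-t-\frac12)^{-1}$, so the strategies are undefined when $T\ge\frac12$.
\end{myrem}

\section{$\epsilon$-Nash equilibria}

\begin{mythm}\label{main}
Assume (A1), (A2), (H1), (H2), and $\alpha>0$ a.e. Then, for all sufficiently large $N$, the strategies $(\hat u_1,\dots,\hat u_N)$ in (\ref{uhat}) form an $\epsilon$-Nash equilibrium for Problem {\bf (P')} with $\epsilon=O(1/N^2)$. In particular, $\epsilon=O(1/\sqrt N)$.
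\end{mythm}

\begin{proof}
Let agent $i$ use any $u\in\mathcal U_d^i$, with state $x$ and with $v$ as in (\ref{v}). The other agents use $\hat u_{-i}$, so their states remain $\hat x_j$. We have $x-\Gamma x^{(N)}-\eta=z-w$, where
\[
z:=x-m-\frac\Gamma N(x-\bar x),\qquad w:=\frac\Gamma N\sum_{j\ne i}(\hat x_j-\bar x).
\]
The process $w$ is independent of $z$, and it is centered by (\ref{mean}). Hence $\langle z,w\rangle=0$. Expanding $\langle z,z\rangle$ in (\ref{cost2}) and using (\ref{cs}), we obtain the exact formula
\begin{equation}\label{exact}
2J_i^N(u,\hat u_{-i})=\kappa+\langle w,w\rangle+\E\int_0^T\alpha v^2dt+\frac1NF_N(x),
\end{equation}
where
\[
F_N(x):=\Big\langle\Gamma(x-\bar x),\;\frac\Gamma N(x-\bar x)-2(x-m)\Big\rangle.
\]
The first two terms on the right of (\ref{exact}) do not depend on $u$, and the third vanishes for $u=\hat u_i$.

Put $y:=x-\hat x_i$. Since $u-\hat u_i=v-\alpha^{-1}\beta y$,
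\begin{equation}\label{y}
dy=\big[(A-B\alpha^{-1}\beta)y+Bv\big]dt+\big[(C-D\alpha^{-1}\beta)y+Dv\big]dW_i,\qquad y(0)=0.
\end{equation}
So $\|y\|_T\le c\|v\|$ by (\ref{sde}). In the norm $\|\cdot\|_T$, each of the two arguments of the form in $F_N$ is at most $c$ at $\hat x_i$, and changes by at most $c\|y\|_T$ when $\hat x_i$ is replaced by $x$. By bilinearity, $|F_N(x)-F_N(\hat x_i)|\le L(\|v\|+\|v\|^2)$, with $L>0$ independent of $N$, $i$ and $u$. Thus (\ref{exact}) gives
\begin{equation}\label{key}
\bigg|2J_i^N(u,\hat u_{-i})-2J_i^N(\hat u_i,\hat u_{-i})-\E\int_0^T\alpha v^2dt\bigg|\le\frac LN\big(\|v\|+\|v\|^2\big).
\end{equation}
Finally, $\alpha\ge a$ a.e., so for $N\ge2L/a$,
\[
2J_i^N(u,\hat u_{-i})-2J_i^N(\hat u_i,\hat u_{-i})\ge\frac a2\|v\|^2-\frac LN\|v\|\ge-\frac{L^2}{2aN^2}.
\]
The theorem holds with $\epsilon=L^2/(4aN^2)$.
\end{proof}

The rest of the paper concerns the scope of the theorem and is not needed for its proof. For $\tilde u\in\mathcal U_c^i$, let $\tilde x$ solve (\ref{state}) with control $\tilde u$, with $f=g=0$ and with zero initial value. Set
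\[
q_N(\tilde u):=\Big\langle\Big(1-\frac\Gamma N\Big)\tilde x,\Big(1-\frac\Gamma N\Big)\tilde x\Big\rangle+\E\int_0^TR\tilde u^2dt.
\]
The convexity condition \cite[(3.3)]{CS} is $q_N\ge0$ on $\mathcal U_c^i$.

\begin{mypro}\label{necessity}
Assume (A1), (A2), (H1), (H2), and that $S:=\{t:\alpha(t)<0\}$ has Lebesgue measure $|S|>0$. Then, for all sufficiently large $N$, the convexity condition fails and Problem {\bf (P')} has no $\epsilon$-Nash equilibrium for any finite $\epsilon$.
\end{mypro}

\begin{proof}
Let $y$ solve (\ref{y}) with $v=\mathbf 1_S$, and put $\tilde u:=\mathbf 1_S-\alpha^{-1}\beta y\in\mathcal U_d^i$. For every profile $(u_i,u_{-i})$, the function $\lambda\mapsto2J_i^N(u_i+\lambda\tilde u,u_{-i})$ is a polynomial of degree at most two, with $\lambda^2$-coefficient $q_N(\tilde u)$.

The control $\hat u_i+\lambda\tilde u$ has state $\hat x_i+\lambda y$, and its process (\ref{v}) is $\lambda\mathbf 1_S$. The estimate (\ref{key}) was derived without using the sign of $\alpha$, so it applies to this control. Dividing it by $\lambda^2$ and letting $\lambda\to\infty$, we get
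\[
q_N(\tilde u)\le\Big(-a+\frac LN\Big)|S|<0\qquad\text{for }N>L/a.
\]
Hence the cost of agent $i$ is unbounded below on $\mathcal U_d^i$, whatever controls the others use.
\end{proof}

\begin{myrem}
Under (A1), (A2), (H1) and (H2), the condition $\alpha>0$ a.e. therefore follows as soon as the convexity condition holds for infinitely many $N$. It also follows from the conclusion of \cite[Theorem 4.1]{CS} itself. The other two hypotheses of that theorem were not used. They are (A3), that $Q,H\ge0$, and (A4), that $\alpha_N:=R+(P_N+K_N/N)D^2\ne0$, where $P_N,K_N$ solve the $N$-agent Riccati equations \cite[(3.14)--(3.15)]{CS}.
\end{myrem}

\begin{myrem}
Under the hypotheses of Theorem \ref{main}, the same proof gives $\epsilon=O(1/N)$ against centralized deviations $u\in\mathcal U_c^i$. This is the order obtained in \cite{HY} for their model. Indeed, write $z=\hat z+(1-\Gamma/N)y$, where $\hat z$ corresponds to $\hat u_i$. We still have $\langle\hat z,w\rangle=0$, so the only new term in (\ref{exact}) is $-2\langle(1-\Gamma/N)y,w\rangle$. The summands of $w$ are independent and centered, so $\|w\|_T^2\le c/N$. For $N\ge2L/a$, twice the change of cost is then at least
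\[
\frac a2\|v\|^2-\frac{c}{\sqrt N}\|v\|\ge-\frac{c^2}{2aN}.
\]
\end{myrem}

\section{Examples}

Let $T=1$, $D=H=\Gamma_0=1$, $\eta_0=0$ and $\xi_i=0$, and let $A,B,C,f,Q,\Gamma,\eta$ vanish on $[0,1)$. Then
\[
P=1,\qquad K=-1,\qquad\phi=\bar x=0,\qquad\alpha=R+1,\qquad\hat u_i=-\frac{g}{R+1}.
\]
Put $\rho_N:=(1-1/N)^2$. Since $x_j(1)=\int_0^1(u_j+g)dW_j$, It\^o's isometry gives
\begin{equation}\label{excost}
2J_i^N(u,\hat u_{-i})=\E\int_0^1\big[\rho_N(u+g)^2+Ru^2\big]dt+\text{a term independent of }u.
\end{equation}
In the notation of \cite{CS}, $P_N=-K_N=1-1/N$ and $\alpha_N=R+\rho_N$. We consider three choices of $g$ and $R$.

\begin{myexa}[The order $1/N^2$ is sharp]\label{ex1}
Let $g=1$ and $R=-\frac12$. Then $\alpha=\frac12$, Theorem \ref{main} applies, and $\hat u_i=-2$. For $u=-2+v$, the integrand in (\ref{excost}) is
\[
\big(\rho_N-\tfrac12\big)v^2+2(1-\rho_N)v+\rho_N-2.
\]
For $N\le3$ this is unbounded below, so the restriction to large $N$ is needed. For $N\ge4$, minimizing over $v$ shows that the smallest admissible $\epsilon$ is
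\[
\frac{(1-\rho_N)^2}{2\rho_N-1}=\frac{(2N-1)^2}{N^2(N^2-4N+2)}\sim\frac4{N^2}.
\]
\end{myexa}

\begin{myexa}[A sign condition is needed]\label{ex2}
Let $g=0$ and $R=-2$. Then $\alpha_N=\rho_N-2\ne0$, so (A1)--(A4) of \cite{CS} hold, as do (H1) and (H2). Yet (\ref{excost}) equals $(\rho_N-2)\|u\|^2$ plus a constant, and is unbounded below for every $N$.
\end{myexa}

\begin{myexa}[The bound on $\alpha^{-1}$ cannot be dropped]\label{ex3}
Let $g=0$ and $R=-1+\sqrt2/k$ on $(\frac1{k+1},\frac1k]$ for $k\ge1$, with $R(0):=R(1)$. Then $\alpha>0$ everywhere, and $\alpha_N$ never vanishes because its values are irrational. For every $N$, however, $R+\rho_N<0$ for all small $t>0$. So (\ref{excost}) is again unbounded below.
\end{myexa}

\section{Conclusions}

For the scalar game of \cite{CS}, under (A1), (A2), (H1) and (H2), the single estimate (\ref{key}) decides the $\epsilon$-Nash question for large $N$. If $\alpha>0$ a.e., the strategies (\ref{uhat}) form an $O(1/N^2)$-Nash equilibrium against decentralized deviations. Otherwise no $\epsilon$-Nash equilibrium exists. The argument relies on the agents having independent noises and interacting only through their costs. Coupled dynamics and common noise are not treated here.

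\begin{thebibliography}{99}

\bibitem{BSYY} A. Bensoussan, K.C.J. Sung, S.C.P. Yam, and S.P. Yung, Linear-quadratic mean field games. {\it J. Optim. Theory Appl.}, 2016, 169(2): 496-529.

\bibitem{BS} J.F. Bonnans, A. Shapiro, {\it Perturbation Analysis of Optimization Problems}. Springer, New York, 2000.

\bibitem{CLZ} S.P. Chen, X.J. Li, and X.Y. Zhou, Stochastic linear quadratic regulators with indefinite control weight costs. {\it SIAM J. Control Optim.}, 1998, 36(5): 1685-1702.

\bibitem{CNW} T. Chen, T.Y. Nie, and Z. Wu, Indefinite linear-quadratic partially observed mean-field game. arXiv:2508.01568, 2025.

\bibitem{CS} W.Y. Cong, J.T. Shi, Direct approach of indefinite linear-quadratic mean field games. arXiv:2404.05166, 2024.

\bibitem{FMP} N. Fontana, M. Martini, and H. Pham, Linear-quadratic mean field games with Volterra dynamics. arXiv:2610.37622, 2026.

\bibitem{HCM} M.Y. Huang, P.E. Caines, and R.P. Malham\'e, Large-population cost-coupled LQG problems with nonuniform agents: individual-mass behavior and decentralized $\epsilon$-Nash equilibria. {\it IEEE Trans. Automat. Control}, 2007, 52(9): 1560-1571.

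\bibitem{HMC} M.Y. Huang, R.P. Malham\'e, and P.E. Caines, Large population stochastic dynamic games: closed-loop McKean-Vlasov systems and the Nash certainty equivalence principle. {\it Commun. Inf. Syst.}, 2006, 6(3): 221-251.

\bibitem{HY} M.Y. Huang, X.W. Yang, Linear quadratic mean field games: decentralized $O(1/N)$-Nash equilibria. arXiv:2107.09168, 2021.

\bibitem{HZ} M.Y. Huang, M.J. Zhou, Linear quadratic mean field games: asymptotic solvability and relation to the fixed point approach. {\it IEEE Trans. Automat. Control}, 2020, 65(4): 1397-1412.

\bibitem{LL} J.M. Lasry, P.L. Lions, Mean field games. {\it Jpn. J. Math.}, 2007, 2(1): 229-260.

\bibitem{SLY} J.R. Sun, X. Li, and J.M. Yong, Open-loop and closed-loop solvabilities for stochastic linear quadratic optimal control problems. {\it SIAM J. Control Optim.}, 2016, 54(5): 2274-2308.

\bibitem{WNZ} B.C. Wang, Y.H. Ni, and H.S. Zhang, Mean field games for multi-agent systems with multiplicative noises. arXiv:1906.03177, 2019.

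\bibitem{WZFL} B.C. Wang, H.S. Zhang, M.Y. Fu, and Y. Liang, Decentralized strategies for finite population linear-quadratic-Gaussian games and teams. arXiv:2206.05754, 2022.

\bibitem{XZ} R.M. Xu, F. Zhang, $\epsilon$-Nash mean-field games for general linear-quadratic systems with applications. {\it Automatica}, 2020, 114: 108835.

\bibitem{YZ} J.M. Yong, X.Y. Zhou, {\it Stochastic Controls: Hamiltonian Systems and HJB Equations}. Springer, New York, 1999.

\end{thebibliography}

\end{document}
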